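\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\HH{\mathcal{H}}
\def\All{\mathrm{All}}
\def\Reg{\mathrm{Reg}}
\def\err{\mathrm{err}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\done{\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Laws of Unpredictability under Block Operations:\\
Automata, Turing Machines and Time-Bounded Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apply finitely many block operations to a binary sequence and list the
unpredictabilities of the results. We ask which lists occur. Finite automata
and computable predictors give the same lists up to closure, namely the
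Bayes errors of finite random words. For predictors running in
polylogarithmic time, the lists are exactly the coordinatewise maxima of
points of an explicit rational polytope. The same holds in polynomial time
if one-way functions and indistinguishability obfuscation exist. These two
classes then obey only the relationships common to all classes closed under
block composition, and their linear inequalities are decidable. In contrast,
on sequences whose optimal error rates converge, the linear inequalities for
automata and for computable predictors encode all linear information
inequalities, and so are undecidable by a recent theorem. If
$\mathrm{P}=\mathrm{NP}$, this undecidability extends to polynomial time.
\end{abstract}

{\bf Mathematics Subject Classification:} 68Q30, 68Q45, 94A17, 94A60.

\section{Introduction}

Can a sequence $a=a_0a_1a_2\ldots$ be perfectly predictable while its
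subsequence
\[
Pa=a_0a_3a_6a_9\ldots
\]
cannot be predicted at all? The answer depends on who is predicting. It is
no for finite automata, and no again for Turing machines. For polynomial
time algorithms, which lie between the two, one expects yes: $Pa$ could be
the output of a pseudorandom generator whose seeds are stored at rare places
among the other digits. So predictor classes can differ in the laws that
their measures of unpredictability obey. This paper determines those laws
for block operations.

We use the measure of Pokrovskii \cite{P89}, which Feder, Merhav and Gutman
\cite{FMG} found independently for automata.

\begin{definition}
A predictor is a map $f$ from finite binary words to $\{0,1\}$. For a word
$w=w_0\ldots w_{n-1}$, let $e(f,w)$ be the fraction of indices $i$ with
$f(w_0\ldots w_{i-1})\ne w_i$. Let a class $\F$ of predictors be the union
of finite sets $\F_1\subset\F_2\subset\cdots$. The unpredictability of $a$
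is
\begin{equation}\label{I}
I(a;\F)=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{f\in\F_m}
e(f,a_0\ldots a_{n-1}).
\end{equation}
\end{definition}

\begin{definition}
A block operation is a map $T:\{0,1\}^k\to\{0,1\}^l$. It acts on a word or a
sequence by cutting it into blocks of length $k$ and replacing each block by
its image.
\end{definition}

Macleod, Pokrovskii and Rachinskii \cite{MPR} considered five block
operations with $k=3$: three extract a digit, and two add a pair of digits.
They proved that either one of these increases unpredictability, or some
predictor selects a highly unpredictable subsequence. Their theorem is
\emph{universal}, in that it holds for every class satisfying four axioms.
Their two examples of such classes are the finite automata and the
computable predictors.

This suggests three questions. What are all the relationships obeyed by a
given class? Do the two examples obey the same ones? Is there a natural
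class that obeys only the universal ones? To make them precise, fix
nonconstant block operations
\[
T_j:\{0,1\}^k\to\{0,1\}^{l_j},\qquad j=1,\ldots,r.
\]

\begin{definition}
The profile of $a$ is the vector $(I(T_1a;\F),\ldots,I(T_ra;\F))$. We call
$a$ regular if none of these numbers changes when $\limsup$ is replaced by
$\liminf$ in \eqref{I}. The set of all profiles is $\All(\F)$, and the set
of profiles of regular sequences is $\Reg(\F)$.
\end{definition}

These sets contain every relationship between the $r$ unpredictabilities. We
prove the following.

\begin{enumerate}
\item For automata and for computable predictors, the sets agree up to
closure. They are described by the Bayes errors of finite random words
(Theorem \ref{t:bayes}).

\item For polylogarithmic time, $\Reg(\F)$ is an explicit rational polytope,
and $\All(\F)$ consists of coordinatewise maxima of its points. The same
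holds for polynomial time, assuming one-way functions and
indistinguishability obfuscation. No class satisfying the composition axiom
of Section \ref{s:axiom} has any further profile (Theorems \ref{t:univ} and
\ref{t:time}).

\item In the first case, the linear inequalities valid for regular sequences
encode all linear inequalities for Shannon entropy (Theorem
\ref{t:encode}). They are therefore undecidable, by the recent preprints
\cite{U1,U2}. In the second case they are decidable.
\end{enumerate}

Thus, under the cryptographic assumption, laws are lost when automata are
enlarged to polynomial time. Every lost inequality returns when the time
bound is removed.

The first result parallels the theorem of Hammer, Romashchenko, Shen and
Vereshchagin \cite{HRSV} that Kolmogorov complexity and Shannon entropy obey
the same linear inequalities. Error rates have no chain rule, and entropy
only bounds them from both sides \cite{FMG,FL}, so that theorem does not
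apply here. We do borrow its use of uniform distributions on finite sets of
words.

Under time bounds, individual laws are known to depend on complexity
assumptions. Symmetry of information holds if $\mathrm{P}=\mathrm{NP}$ and
fails if one-way functions exist \cite{LW}. One-way functions also separate
two definitions of polynomial time dimension \cite{NPSS}. For
unpredictability, our results describe the whole set of laws, both when
$\mathrm{P}=\mathrm{NP}$ and under the cryptographic assumption. Selection
of a subsequence by a predictor is not a block operation, and we do not
treat it.

\section{Two sets of possible values}

The first set comes from probability theory. Let $X$ be a random word of $n$
blocks, with an arbitrary law $\mu$. Its Bayes errors are
\[
\beta_j(\mu)=\min_f\E\,e(f,T_jX),\qquad j=1,\ldots,r,
\]
where the minimum is over all predictors.

\begin{definition}
$\B$ is the closure of the set of vectors $\beta(\mu)$, over all $n$ and
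$\mu$.
\end{definition}

The least expected number of errors is additive when independent words are
concatenated. Hence the compact set $\B$ is convex.

The second set involves only one block. A \emph{rule} of length $l$ is a
predictor $d$ restricted to words of length less than $l$. Let $L(d,y)$ be
its number of errors on $y\in\{0,1\}^l$. Write $i\preceq j$ if $T_ix$ is a
function of $T_jx$.

Consider a joint law $\pi$ of a block $x\in\{0,1\}^k$ and rules
$d_1,\ldots,d_r$ of lengths $l_1,\ldots,l_r$. Think of $d_j$ as advice to an
observer of $T_jx$. This observer can simulate every observer $i\preceq j$,
and so knows
\[
z_j=(d_i)_{i\preceq j}.
\]

\begin{definition}
The law $\pi$ is obedient if, for every $j$, every value $z$ of $z_j$ and
every rule $d$ of length $l_j$,
\begin{equation}\label{obey}
\E\bigl[\one_{z_j=z}\,\bigl(L(d_j,T_jx)-L(d,T_jx)\bigr)\bigr]\le0 .
\end{equation}
$\U$ is the set of vectors $\bigl(\E L(d_j,T_jx)/l_j\bigr)_{j\le r}$ given
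by obedient laws.
\end{definition}

Conditions of this kind define Bayes correlated equilibria in game theory
\cite{BM}. There are finitely many of them, and they are linear in $\pi$.
Thus $\U$ is a rational polytope, computable from $T_1,\ldots,T_r$.

The upper limits in \eqref{I} may be approached at different times for
different $j$. For $K\subset\mathbb{R}^r$ we therefore write $K^\vee$ for
the set of coordinatewise maxima of $r$ points of $K$.

For example, take $k=3$, $T_1=\mathrm{id}$ and $T_2=P$. Then
\[
\U=\{(u_1,u_2)\in[0,1/2]^2:\ 3u_1\le u_2+1\}.
\]
The inequality holds because the first observer may follow $d_2$ on the
first digit and guess the other two. The vertex $(0,1/2)$ comes from a
uniform $x$, a rule $d_1$ that spells out $x$, and a constant $d_2$. The
other three vertices need no advice.

The set $\B$ is smaller. Let $H_2$ be the binary entropy function. It is
concave and $H_2(q)\ge2\min(q,1-q)$, so
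\[
2n\beta_2\le H(PX)\le H(X)\le3nH_2(\beta_1).
\]
Hence $2u_2\le3H_2(u_1)$ on $\B$ and on $\B^\vee$, which excludes $(0,1/2)$.

\section{An axiom for predictor classes}\label{s:axiom}

Let $w$ be a word made of blocks of length $l$. A predictor $f$ treats the
next block according to the rule $f[w]:y\mapsto f(wy)$.

\begin{description}
\item[Axiom (Block composition).] Let $Q_1,\ldots,Q_p$ be block operations
with input length $l$, and let $f_1,\ldots,f_p\in\F$. Let $\Phi$ be any map
from tuples of rules to rules of length $l$. Then $\F$ contains the
predictor $g$ given by
\[
g[w]=\Phi\bigl(f_1[Q_1w],\ldots,f_p[Q_pw]\bigr).
\]
\end{description}

This strengthens the summation, interleaving and subsequence axioms of
\cite{MPR} so as to cover all block operations. We do not need the switching
axiom of that paper. From now on, \emph{universal} means valid for all
countable classes that satisfy block composition.

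Two observations will deal with the limits in \eqref{I}. Let
$x_0,x_1,\ldots$ be the blocks of $a$, and put
\[
e_j(f,n)=e\bigl(f,T_j(x_0\ldots x_{n-1})\bigr).
\]
Suppose that $n_i\to\infty$ and that $e_j(f,n_i)$ converges for all $j$ and
all $f\in\F$. We then call the vector with coordinates
$u_j=\inf_{f\in\F}\lim_ie_j(f,n_i)$ a \emph{limit profile} of $a$.

\begin{lemma}\label{l:limit}
If all limit profiles of all sequences lie in $K$, then $\Reg(\F)\subset K$
and $\All(\F)\subset K^\vee$.
\end{lemma}

Proof: Let $v$ be the profile of $a$. Every limit profile $u$ satisfies
$u\le v$, with equality if $a$ is regular. Given $j$, choose $n_i\to\infty$
with $\min_{f\in\F_i}e_j(f,n_i)\ge v_j-1/i$. A diagonal subsequence gives a
limit profile with $u_j=v_j$. \done

For constructions, suppose that targets $u^1,\ldots,u^r\in\mathbb{R}^r$ are
given. Divide the block positions into \emph{epochs}, the $p$-th being at
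least $p$ times as long as all earlier ones together. Assign the targets to
the epochs cyclically. Let $\bar u(n)$ be the average target over the first
$n$ positions.

\begin{lemma}\label{l:epoch}
Suppose that, for each $j$,
\begin{enumerate}
\item $e_j(f,n)\ge\bar u_j(n)-o(1)$ for every $f\in\F$;
\item for every $\eps>0$ there is a finite $\HH\subset\F$ such that
$\min_{f\in\HH}e_j(f,n)\le\bar u_j(n)+\eps$ for all large $n$.
\end{enumerate}
Then the profile of $a$ is the coordinatewise maximum of the targets. If the
targets coincide, $a$ is regular.
\end{lemma}

Proof: Both claims follow from \eqref{I} and the equality
$\limsup_n\bar u_j(n)=\max_iu^i_j$. \done

\section{Examples of predictor classes}\label{s:examples}

We consider five classes.
\begin{enumerate}
\item $\F_{\rm fs}$: the finite automata.
\item $\F_{\rm comp}$: the total computable predictors.
\item $\F_{\rm PH}$: the predictors $f$ with $f^{-1}(1)$ in the polynomial
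hierarchy.
\item $\F_{\rm P}$: the predictors that guess $a_n$ in time polynomial in
$n$.
\item $\F_{\rm plog}$: the predictors that guess $a_n$ in time polynomial in
$\log n$, given $n$ in binary and random access to $a_0,\ldots,a_{n-1}$.
\end{enumerate}

All five satisfy the axiom. An automaton for $g$ stores the current
incomplete block and the states of $f_1,\ldots,f_p$ after the last complete
block. In the other classes, one finds $f_i[Q_iw]$ by running $f_i$ on a
bounded number of extensions of $Q_iw$.

For $\F_{\rm P}$ we use a standard cryptographic hypothesis. Two families of
distributions, indexed by $s$, are \emph{indistinguishable} if circuits of
size polynomial in $s$ have advantage $s^{-\omega(1)}$ in telling them
apart. An \emph{indistinguishability obfuscator} \cite{BGI} is a randomised
polynomial time algorithm that, given $1^s$ and a circuit, returns a circuit
for the same function. Its outputs on any two equivalent circuits of equal
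polynomial size must be indistinguishable.

\begin{description}
\item[Assumption O.] There exist an indistinguishability obfuscator and a
one-way function secure against circuits of polynomial size.
\end{description}

See \cite{JLS} for a construction of obfuscators from concrete hardness
assumptions.

\section{Unpredictability relationships for these classes}

\subsection{Automata and Turing machines}

\begin{theorem}\label{t:bayes}
Let $\F$ be $\F_{\rm fs}$, $\F_{\rm comp}$ or $\F_{\rm PH}$. Then the closure
of $\Reg(\F)$ is $\B$, and the closure of $\All(\F)$ is $\B^\vee$. In
particular, for continuous $\Psi$, an inequality
\[
\Psi\bigl(I(T_1a;\F),\ldots,I(T_ra;\F)\bigr)\ge0
\]
holds for all $a$ in one of these classes if and only if it does so in the
other two.
\end{theorem}

We need two lemmas. The first turns an inequality for random words into one
for every individual word. It uses a list of predictors whose size does not
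depend on the length of the word.

\begin{lemma}\label{l:list}
Suppose that $\lambda\cdot u\ge c$ on $\B$, where $\lambda,c$ are rational
and $\sum_j|\lambda_j|\le1$. Put $J=\{j:\lambda_j<0\}$. Fix predictors $g_j$
for $j\notin J$ and a rational $\eps\in(0,1)$, and let
$R=\lceil8k/\eps^2\rceil$. For each $n$ there are predictors $h_j^{\rho,n}$,
with $j\in J$ and $0\le\rho<R$, such that every word $x$ of $n$ blocks
satisfies
\begin{equation}\label{word}
\sum_{j\notin J}\lambda_je(g_j,T_jx)+
\sum_{j\in J}\lambda_je(h_j^{\rho,n},T_jx)\ge c-\eps
\end{equation}
for at least one $\rho$. If the $g_j$ are computable, or lie in the
polynomial hierarchy, the same is true of the maps
$(1^n,w)\mapsto h_j^{\rho,n}(w)$.
\end{lemma}

Proof: Let $A_0$ consist of all words of $n$ blocks. Given a nonempty
$A_\rho$, let $\mu$ be the uniform law on it. Let $h_j^{\rho,n}$ always
predict a value of the next digit of $T_jX$ whose conditional
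$\mu$-probability is at least $1/2-\eps/4$. Let $A_{\rho+1}$ be the set of
words in $A_\rho$ for which \eqref{word} fails.

Suppose that $A_{\rho+1}$ is nonempty, and let $\mu'$ be uniform on it. The
relative entropy of $\mu'$ with respect to $\mu$ is
$D=\ln(|A_\rho|/|A_{\rho+1}|)$. Applying $T_j$ does not increase it.

At a given position, let $q$ and $q'$ be the conditional probabilities of
the predicted value under $\mu$ and $\mu'$. By the chain rule and Pinsker's
inequality, the average of $\E_{\mu'}|q-q'|$ over the positions is at most
$\sqrt{D/(2n)}$. Under $\mu'$, the conditional error of the prediction
exceeds the optimal one by
\[
\max(0,1-2q')\le\eps/2+2|q-q'|.
\]
Consequently
\[
\E_{\mu'}e(h_j^{\rho,n},T_jX)\le\beta_j(\mu')+\eps/2+\sqrt{2D/n}.
\]
Also $\E_{\mu'}e(g_j,T_jX)\ge\beta_j(\mu')$. Since \eqref{word} fails
throughout $A_{\rho+1}$, averaging gives
\[
c-\eps>\lambda\cdot\beta(\mu')-\eps/2-\sqrt{2D/n}
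\ge c-\eps/2-\sqrt{2D/n}.
\]
Hence $D>\eps^2n/8$. As $\ln|A_0|<kn$, the set becomes empty within $R$
steps. Any predictions not yet specified are set to $0$.

To compute $h_j^{\rho,n}(w)$, count the words $x\in A_\rho$ for which $T_jx$
begins with $w0$, and those for which it begins with $w1$. It suffices to
compare estimates that are correct within a factor $1+\eps/4$. By
Stockmeyer's theorem \cite{St}, such estimates can be computed in polynomial
time with an oracle in the polynomial hierarchy, provided that the predicate
being counted lies in the hierarchy. The last claim follows by induction on
$\rho$, because $R$ does not depend on $n$. \done

\begin{lemma}\label{l:experts}
Given $M$ predictors and a length $N$, there are $N$ automata with the
following property. Cut any word of length divisible by $N$ into segments of
length $N$. On each segment, restart the $M$ predictors and take the least
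of their error rates. Then one of the automata has error rate, on the whole
word, at most the average of these minima plus $\sqrt{\ln M/(2N)}+1/N$.
\end{lemma}

Proof: The exponentially weighted forecaster guesses a digit $y$ by a number
$p\in[0,1]$ and suffers the loss $|p-y|$. On any $N$ digits its total loss
exceeds that of the best of $M$ predictors by at most $\sqrt{(N/2)\ln M}$
\cite[Theorem 2.2]{CL}. Restart it on each segment. For $i=1,\ldots,N$,
predicting $1$ exactly when $p\ge i/N$ defines an automaton. The average
error of these automata on a digit is within $1/N$ of $|p-y|$. \done

Proof of Theorem \ref{t:bayes}: We first show that every limit profile $u$
lies in $\B$. Since $\B$ is compact and convex, it suffices to prove
$\lambda\cdot u\ge c$ for $\lambda,c$ as in Lemma \ref{l:list}. For
$j\notin J$, choose $g_j\in\F$ whose limiting error along the subsequence
defining $u$ is at most $u_j+\eps$. We will find a finite $\HH\subset\F$
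such that, for all large $n$,
\begin{equation}\label{goal}
\sum_{j\notin J}\lambda_je_j(g_j,n)+
\sum_{j\in J}\lambda_j\min_{h\in\HH}e_j(h,n)\ge c-O(\eps).
\end{equation}
Along the subsequence, the $j$-th minimum tends to a limit that is at least
$u_j$. So \eqref{goal} gives $\lambda\cdot u\ge c-O(\eps)$, and we may let
$\eps\to0$.

Let $\F$ be $\F_{\rm comp}$ or $\F_{\rm PH}$. Put
$N_i=\lceil(1+\eps)^i\rceil$, and choose $M$ with $(1+\eps)^{-M}\le\eps$.
For each $j\in J$, each $\rho<R$ and each residue $\sigma$ modulo $M$,
define a predictor as follows. Whenever $i\equiv\sigma$, it follows
$h_j^{\rho,N_i}$ on the blocks with indices in $[N_{i-M},N_i)$, and on the
finitely many remaining blocks it predicts $0$. These predictors belong to
$\F$ and form $\HH$.

For $N_i\le n<N_{i+1}$, apply \eqref{word} to the first $N_i$ blocks of $a$.
Only $O(\eps n)$ of the first $n$ blocks lie outside $[N_{i-M},N_i)$, so
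\eqref{goal} follows.

Now let $\F=\F_{\rm fs}$. Cut $a$ into segments of $N$ blocks. Apply Lemma
\ref{l:list} with $n=N$, once for each tuple of starting states of the
automata $g_j$. The total number of predictors obtained does not depend on
$N$. On every segment, some of them satisfy \eqref{word} with the errors
that the $g_j$ actually make there. For each $j\in J$, combine these
predictors by Lemma \ref{l:experts}. If $N$ is large, averaging over the
segments gives \eqref{goal}.

Lemma \ref{l:limit} now yields $\Reg(\F)\subset\B$ and
$\All(\F)\subset\B^\vee$.

Conversely, take targets $u^i=\beta(\mu_i)$. By concatenating independent
copies, we may assume that all $\mu_i$ are laws on words of one length. Form
$a$ from independent words, using $\mu_i$ in the epochs with target $u^i$.

On each word, the conditional expected error of any predictor is at least
the Bayes error. The strong law for bounded martingale differences gives the
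first condition of Lemma \ref{l:epoch} almost surely, since $\F$ is
countable. For the second, apply Lemma \ref{l:experts} to the $r$ Bayes
predictors, each restarted at every word, with segments consisting of many
words. The segments that meet two epochs have density zero, so the strong
law gives this condition too. All three classes contain the automata. The
profiles so obtained are dense in $\B^\vee$, and the regular ones are dense
in $\B$. \done

\subsection{Time-bounded predictors}

\begin{theorem}\label{t:univ}
If a countable class $\F$ satisfies block composition, then
$\Reg(\F)\subset\U$ and $\All(\F)\subset\U^\vee$.
\end{theorem}

Proof: Let $u$ be a limit profile along $n_i$. To each position $t$ attach
the block $x_t$ and all the rules $f[T_j(x_0\ldots x_{t-1})]$, for $j\le r$
and $f\in\F$. This gives a point in a countable product of finite sets.
Along a subsequence of the $n_i$, the empirical distributions of these
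points converge weakly. Let $(x,(D_{j,f}))$ have the limit law. Then
\[
l_ju_j=\inf_{f\in\F}\E L(D_{j,f},T_jx).
\]

Let $\mathcal{Z}_j$ be the $\sigma$-algebra generated by the $D_{i,f}$ with
$i\preceq j$ and $f\in\F$. By the axiom, every rule of length $l_j$ that is
a function of finitely many of these variables equals some $D_{j,g}$ almost
surely. Such functions approximate every $\mathcal{Z}_j$-measurable rule in
probability. Hence $l_ju_j$ is the least expected loss of a
$\mathcal{Z}_j$-measurable rule.

Choose a rule $d_j$ attaining this value, by minimising the conditional
expected loss. The tuple $z_j$ is $\mathcal{Z}_j$-measurable, so changing
$d_j$ on an event $\{z_j=z\}$ cannot reduce the loss. This is \eqref{obey}.
Thus $u\in\U$, and Lemma \ref{l:limit} applies. \done

The next theorem shows that a single natural class attains this bound.

\begin{theorem}\label{t:time}
We have $\Reg(\F_{\rm plog})=\U$ and $\All(\F_{\rm plog})=\U^\vee$. Under
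Assumption O, also $\Reg(\F_{\rm P})=\U$ and $\All(\F_{\rm P})=\U^\vee$.
\end{theorem}

The proof is in Appendix 1. The advice of an obedient law may have positive
entropy per block. The difficulty is to deliver it through a set of
positions of density zero, while showing each observer only its own part.

Together, the two theorems say that a relationship between the
unpredictabilities of $T_1a,\ldots,T_ra$ is universal if and only if it
holds in polylogarithmic time. Under Assumption O, it is universal if and
only if it holds in polynomial time.

\subsection{Decidability}

The \emph{inequality problem} for $\F$ is the following. Given
$T_1,\ldots,T_r$ and an affine function with rational coefficients, decide
whether this function is nonnegative on $\Reg(\F)$.

An \emph{information inequality} has the form
\begin{equation}\label{info}
\Lambda(W)=\sum_{\emptyset\ne S\subset\{1,\ldots,N\}}\lambda_SH(W_S)\ge0,
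\qquad W_S=(W_i)_{i\in S}.
\end{equation}
It is \emph{valid} if it holds for all finitely valued random variables. It
is \emph{balanced} if all the numbers $r_i=\sum_{S\ni i}\lambda_S$ vanish.
We use three known results.
\begin{itemize}
\item Inequality \eqref{info} is valid if and only if all $r_i\ge0$ and the
balanced inequality $\Lambda(W)-\sum_ir_iH(W_i\mid W_j,\,j\ne i)\ge0$ is
valid \cite{Chan}.
\item For $N=4$, the cone of valid inequalities is not polyhedral
\cite{Mat}.
\item Validity of \eqref{info} with integer coefficients is undecidable; see
\cite{U1} and \cite[Theorem 1.2]{U2}.
\end{itemize}

\begin{theorem}\label{t:encode}
From $N$ one can compute a family of block operations with $k=N+3$ that has
the following property. To each balanced $\Lambda$ there corresponds an
affine function $\Lambda'$, and $\Lambda\ge0$ is valid if and only if
$\Lambda'\ge0$ on $\B$. On each orthant of the coefficients $\lambda_S$, the
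map $\Lambda\mapsto\Lambda'$ is linear, with rational coefficients
computable from $N$.
\end{theorem}

The proof is in Appendix 2, and uses none of the three results above.

\begin{corollary}\label{c:decide}
\begin{enumerate}
\item For some family with $k=7$, the set $\B$ is not a polytope.
\item The inequality problem is undecidable for $\F_{\rm fs}$,
$\F_{\rm comp}$ and $\F_{\rm PH}$, and decidable for $\F_{\rm plog}$.
\item For $\F_{\rm P}$ it is undecidable if $\mathrm{P}=\mathrm{NP}$, and
decidable under Assumption O.
\end{enumerate}
\end{corollary}

Proof: Suppose that $\B$ were a polytope for the family with $N=4$. The valid
balanced inequalities would form a finite union of polyhedral cones. This
union is convex, so it would be polyhedral. By \cite{Chan} the cone of all
valid inequalities would be polyhedral, contrary to \cite{Mat}.

Theorems \ref{t:bayes} and \ref{t:encode}, with \cite{Chan}, reduce validity
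of information inequalities to the inequality problem for the three classes
named. If $\mathrm{P}=\mathrm{NP}$, then $\F_{\rm P}=\F_{\rm PH}$. The
decidable cases are linear programs over $\U$, by Theorem \ref{t:time}.
\done

An unconditional proof of Theorem \ref{t:time} for $\F_{\rm P}$ would
therefore prove $\mathrm{P}\ne\mathrm{NP}$.

The set $\U^\vee$ is a computable finite union of rational polytopes, so the
decidability statements also hold with $\All(\F)$ in place of $\Reg(\F)$. We
have not proved undecidability for $\All(\F)$.

\section{Appendix 1: Proof of Theorem \ref{t:time}}

By Theorem \ref{t:univ}, it remains to construct sequences. Fix targets
$u^1,\ldots,u^r\in\U$ and an obedient law for each. We build a random
sequence that almost surely satisfies Lemma \ref{l:epoch}.

\subsection{The form of the sequence}

The sequence consists of independent stages $s=1,2,\ldots$. Stage $s$ has a
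\emph{header} of $C_0s^\kappa$ blocks, followed by a \emph{body} of
$s^{\kappa+1}$ blocks. Here $C_0$ and $\kappa$ are integer constants. The
headers have density zero, and the stage containing a position can be
located in polylogarithmic time. Epochs are unions of stages. Let $\pi_s$ be
the obedient law for the target of stage $s$.

In each stage we generate messages $M_1,\ldots,M_r$ of a fixed length
$O(s^\kappa)$. For each body position $t$, the message $M_j$ specifies a
rule $d_j(t)$, computable within the time bound. The tuple
$d(t)=(d_1(t),\ldots,d_r(t))$ always has positive probability under $\pi_s$.
Given the messages, the body blocks $x_t$ are drawn independently from
$\pi_s(\,\cdot\mid d(t))$. The two ways of generating messages are described
below.

The header stores the messages by secret sharing, in the manner of
\cite{ISN}. Fix $i$. For each $j$ with $i\not\preceq j$, choose a pair of
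blocks $x^0,x^1$ such that
\[
T_ix^0\ne T_ix^1,\qquad T_jx^0=T_jx^1.
\]
Add one more pair with $T_ix^0\ne T_ix^1$, so that there is at least one.
Split each bit of $M_i$ into random shares, one for each pair, whose sum
modulo $2$ is that bit. Write a share $b$ as the block $x^b$ of its pair.
Fill the unused part of the header with a fixed block.

If $i\preceq j$, the image of the header under $T_j$ reveals all shares of
$M_i$. Otherwise it misses a share of every bit, and the remaining shares
are independent fair bits. So this image reveals the $M_i$ with
$i\preceq j$. Moreover, its conditional law given all the messages depends
only on these $M_i$, and is easy to sample from them.

\subsection{Two estimates that suffice}

Fix $j$. For a body position $t$ in stage $s$, put
$z_j(t)=(d_i(t))_{i\preceq j}$ and
\[
\Delta_t(y)=\one_{T_jx_t=y}-\pi_s\bigl(T_jx=y\mid z_j=z_j(t)\bigr).
\]
A \emph{test} at $t$ is a $\{0,1\}$-valued function of
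$T_j(x_0\ldots x_{t-1})$. For $\F_{\rm plog}$ it must be computed by a
decision tree that queries at most $(\log s)^C$ blocks. For $\F_{\rm P}$ it
must be computed by a circuit of size $s^C$. We will prove the following for
each fixed $C$, uniformly in the positions and the tests.

\begin{description}
\item[(A)] $|\E[\chi\,\Delta_t(y)]|=O(s^{-1/2})$ for every test $\chi$ at $t$
and every $y$.
\item[(B)] For body positions $t'<t$, the law of $(d(t'),d(t))$ is within
$O(s^{-1/2})$, in total variation, of the product of the law of $d(t')$ and
the $\pi_s$-law of $(d_1,\ldots,d_r)$.
\end{description}

We first show that these imply the theorem. Suppose that uniformly bounded
random variables $\eta_t$ satisfy $|\E\eta_t\eta_{t'}|=O(t^{-\delta})$ for
$t'<t$, where $0<\delta<1$. Then
\begin{equation}\label{slln}
\frac1n\sum_{t<n}\eta_t\to0\quad\mbox{almost surely.}
\end{equation}
Indeed, the second moment of the average is $O(n^{-\delta})$. This is
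summable along $n=\lceil i^{2/\delta}\rceil$, and boundedness covers the
intermediate $n$. In our setting $t=O(s^{\kappa+2})$, so a bound
$O(s^{-1/2})$ has the required form. We put $\eta_t=0$ on headers.

Fix a predictor $f$ in the class, and let $f_t$ be the rule it uses on
$T_jx_t$. For a rule $d$ and a value $y$, take
$\eta_t=\one_{f_t=d}\,\Delta_t(y)$. For $t'<t$, the product
$\eta_{t'}\one_{f_t=d}$ is a bounded function of
\[
f_t,\quad f_{t'},\quad T_jx_{t'},\quad z_j(t').
\]
These take boundedly many values, and all can be computed within the
resources of a test at $t$. So the product is a bounded linear combination
of boundedly many tests. Hence (A) gives \eqref{slln}.

Let $\ell_s(d,z)$ be the $\pi_s$-expectation of $L(d,T_jx)$ given $z_j=z$.
Multiply \eqref{slln} by $L(d,y)$ and sum over $d$ and $y$. With sums over
body positions, we obtain almost surely
\begin{align*}
\sum_{t<n}L(f_t,T_jx_t)&=\sum_{t<n}\ell_s(f_t,z_j(t))+o(n)\\
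&\ge\sum_{t<n}\ell_s(d_j(t),z_j(t))+o(n).
\end{align*}
The inequality is obedience. It is an equality for the predictor that reads
$M_j$ from the header and follows $d_j(t)$, and this predictor belongs to
the class.

Finally, let $\eta_t$ be $\ell_s(d_j(t),z_j(t))$ minus its mean under
$\pi_s$. By (B) and \eqref{slln}, the last sum equals
$l_jn\bar u_j(n)+o(n)$. The class is countable, so both conditions of Lemma
\ref{l:epoch} hold almost surely.

\subsection{Polylogarithmic time}

We reuse a small number of samples, at positions that the predictor cannot
match up. Take $\kappa=3$, and identify the body positions with pairs
$t=(t_1,t_2)\in\{1,\ldots,s^2\}^2$. Draw independent tuples of rules
$\xi(v)$, $v\in\Z/s\Z$, from $\pi_s$. Draw two independent uniformly random
tables $\tau_1,\tau_2:\{1,\ldots,s^2\}\to\Z/s\Z$. Using tabulation hashing
\cite{CW}, put
\[
v(t)=\tau_1(t_1)+\tau_2(t_2),\qquad d(t)=\xi(v(t)).
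\]
The message $M_j$ lists both tables and the $j$-th components of all the
$\xi(v)$. Three lookups give $d_j(t)$.

Distinct positions in one stage satisfy $v(t')=v(t)$ with probability $1/s$,
and different stages are independent. This proves (B).

For (A), let $\chi$ be a test of depth $Q$, and fix the earlier stages. Call
a body position $t'\ne t$ of this stage a \emph{collision} if $v(t')=v(t)$.
Let $\tilde\chi$ be the result of the test when the blocks at all collisions
are replaced by a fixed block. Condition on the tables, on the image of the
header under $T_j$, and on the body blocks with $v(t')\ne v(t)$. This
determines $\tilde\chi$, and reveals nothing about $\xi(v(t))$ except
$z_j(t)$. Hence $\E[\tilde\chi\Delta_t(y)]=0$. It remains to bound the
probability that $\chi$ queries a collision.

Fix all randomness other than the tables. Each block of the stage now depends
on at most two table entries. Expose $\tau_1(t_1)$ and $\tau_2(t_2)$ first,
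and then expose entries as the queries need them. In order of exposure, and
padded if necessary, the values $V_1,\ldots,V_{2Q+2}$ are independent and
uniform. If a collision is queried, then
\[
V_\alpha+V_\beta=V_1+V_2
\]
for some $\alpha\ne\beta$ with $\{\alpha,\beta\}\ne\{1,2\}$. Each such
equation has probability $1/s$. Therefore
$|\E[\chi\Delta_t(y)]|\le(2Q+2)^2/s$, which proves (A).

\subsection{Polynomial time}

A polynomial time predictor could find the collisions, so we replace the
tables by obfuscated programs. The use of obfuscation to compress correlated
randomness appears in \cite{HIJKR}; see also \cite{BCG}. We follow the
punctured program method of Sahai and Waters \cite{SW}.

One-way functions yield a \emph{puncturable pseudorandom function}
$F_K:\{0,1\}^s\to\{0,1\}^s$; see \cite{SW}. This means that from the key $K$
and a point $t$ one can efficiently derive a key $K_t$ that evaluates $F_K$
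everywhere except at $t$. Moreover, for each $t$, the pair $(K_t,F_K(t))$ is
indistinguishable from $K_t$ paired with an independent uniform string.

Let $\Sigma_s$ be a circuit of size $O(s)$ that turns $s$ fair bits into a
tuple of rules. We choose it so that its outputs have positive probability
under $\pi_s$, and its output law is within $O(2^{-s})$ of the $\pi_s$-law.
Encode body positions as $s$-bit strings, draw $K$, and put
\[
d(t)=\Sigma_s(F_K(t)).
\]
The message $M_j$ is an obfuscation of a circuit for $t\mapsto d_j(t)$. This
circuit and the modified circuits below are padded to a common size. That
size is a polynomial in $s$ which does not depend on $\kappa$. We can
therefore choose $\kappa$ so that the messages have length $O(s^\kappa)$.
The finitely many stages with $s^{\kappa+1}>2^s$ are filled arbitrarily.

Property (B) follows from the pseudorandomness of $F_K$ at two points.

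For (A), note that $\E[\chi\Delta_t(y)]$ is a bounded linear combination of
the probabilities of the events
\[
\{\chi=1,\ z_j(t)=z,\ T_jx_t=y'\}.
\]
Fix the earlier stages. A circuit of polynomial size can simulate these
events, with exponentially small error, given $K_t$, $d(t)$ and the $M_i$
with $i\preceq j$. We change the experiment twice.

First, for each $i\preceq j$, obfuscate instead a circuit that stores
$d_i(t)$ for the input $t$ and uses $K_t$ on all other inputs. It computes
the same function. By the security of the obfuscator, applied for each fixed
key, the probabilities change by $s^{-\omega(1)}$.

The experiment now uses $K$ only through $K_t$ and $F_K(t)$. Second, replace
$F_K(t)$ by an independent uniform string. Again the probabilities change by
$s^{-\omega(1)}$.

In the final experiment $d(t)$ is independent of $K_t$, and has the
$\pi_s$-law up to $O(2^{-s})$. The input of $\chi$ depends on $d(t)$ only
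through $z_j(t)$. So $\E[\chi\Delta_t(y)]=O(2^{-s})$ there. The bounds are
uniform in $t$ and $\chi$, because a family of circuits may contain the
worst choice for each $s$. This proves (A), and the theorem. \done

\section{Appendix 2: Proof of Theorem \ref{t:encode}}

We use error rates to measure certain piecewise linear functions of
conditional probabilities. We then enclose the entropy between two such
functions. Entropies in this section are in bits.

\subsection{Measuring piecewise linear functions}

Write a block as $(y,w)=(y^1,\ldots,y^N,w^0,w^1,w^2)$, and put
$y^S=(y^i)_{i\in S}$. Consider any random word of $n$ blocks $(y_t,w_t)$.
For an operation $T$, let $\err(T)$ be the least expected number of errors
per block. This is the Bayes error multiplied by the output length. Below,
the constants in $O(\cdot)$ are computable from $N$.

The digits $w$ will serve as coins. Let $Y(y,w)=y$, and put
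\[
G=\tfrac32+\err(Y)-\err(\mathrm{id}).
\]
Let $\eps_t$ be the sum, over the three digits of $w_t$, of $\E|q-1/2|$,
where $q$ is the probability that the digit is $1$ given all earlier digits.
These three digits contribute $3/2-\eps_t$ errors. Knowledge of earlier
coins can only help in predicting $y_t$. Hence
\begin{equation}\label{coins}
0\le\frac1n\sum_t\eps_t\le G.
\end{equation}
If all the $w_t$ are uniform, independent of each other and of the $y$'s,
then $G=0$.

For $i\in S$, let $q_{S,i,t}$ be the probability that $y_t^i=1$, given
$y^S_{<t}$, $w_{<t}$ and the digits of $y_t^S$ that precede $y_t^i$. For a
function $\psi$ on $[0,1]$, put
\[
A_S(\psi)=\frac1n\sum_t\sum_{i\in S}\E\,\psi(q_{S,i,t}).
\]
Call $\psi$ \emph{simple} if $\psi(q)=\psi(1-q)$ and $\psi$ is affine, with
rational coefficients, on each of $[0,\frac15]$, $[\frac15,\frac13]$ and
$[\frac13,\frac12]$.

\begin{lemma}\label{l:measure}
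There is a family of block operations, containing $Y$ and $\mathrm{id}$ and
computable from $N$, with the following property. For each $S$ and each
fixed simple $\psi$, one can compute a rational affine function
$\widehat A_S(\psi)$ of the Bayes errors such that
$A_S(\psi)=\widehat A_S(\psi)+O(G)$ for every random word.
\end{lemma}

Proof: For $\theta\in\{0,\frac14,\frac12,1\}$, fix a set
$E_\theta\subset\{0,1\}^2$ of size $4\theta$. Given $i\in S$ and
$\sigma\in\{0,1\}$, put $b=y^i\oplus\sigma$. Let $D$ be the indicator of the
event
\[
w^0=1\quad\mbox{and}\quad\bigl(b=1\ \mbox{ or }\ (w^1,w^2)\in E_\theta\bigr).
\]
The operation $T_{S,i,\sigma,\theta}$ outputs $y^S$ with the digit $y^i$
replaced by the five digits
\[
D,\ w^0,\ b,\ w^1,\ w^2.
\]
Our family consists of these operations, $Y$ and $\mathrm{id}$.

The output of $T_{S,i,\sigma,\theta}$ is an injective function of $(y^S,w)$.
So at the start of block $t$ its predictor knows exactly
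$(y^S_{<t},w_{<t})$. Replacing $w_t$ by three independent fair bits, one at
a time from the last, changes the law of the first $t+1$ blocks by at most
$\eps_t$ in total variation. It thus changes the optimal expected loss on
block $t$ by at most $(N+4)\eps_t$. By \eqref{coins}, we may calculate with
fair coins at a total cost of $O(G)$.

The errors on the other digits of $y^S$ then do not depend on $\sigma$ or
$\theta$. Let $p$ be the conditional probability that $b=1$ just before $D$
is read. The optimal expected errors on the five digits are
\[
\begin{array}{ll}
D: & \frac12\bigl(p+\theta(1-p)\bigr),\\[3pt]
w^0: & \frac12(1-\theta)(1-p),\\[3pt]
b: & \frac12\min\bigl(p,\theta(1-p)\bigr)+\frac12\min(p,1-p),\\[3pt]
w^1,w^2: & 1-\frac12(1-p)(1-\gamma_\theta).
\end{array}
\]
Here $\gamma_\theta$ is the optimal expected number of errors on two fair
bits when it is known whether they lie in $E_\theta$. It is rational, and
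$\gamma_0=1$. The first two lines add up to $1/2$.

As $\sigma$ varies, $p$ takes the values $q_{S,i,t}$ and $1-q_{S,i,t}$. Put
\[
m_\theta(q)=\min\bigl(q,\theta(1-q)\bigr)+\min(1-q,\theta q).
\]
Summing over $\sigma$ and $i$ gives
\[
2\sum_{i\in S}\sum_\sigma
\bigl(\err(T_{S,i,\sigma,\theta})-\err(T_{S,i,\sigma,0})\bigr)
=A_S(m_\theta)-|S|(1-\gamma_\theta)+O(G).
\]
On $[0,\frac12]$ we have $m_1(q)=2q$. The functions $m_{1/2}$ and $m_{1/4}$
each have a single corner there, at $\frac13$ and $\frac15$ respectively. So
$1,m_1,m_{1/2},m_{1/4}$ span the simple functions over the rationals. Since
$A_S(1)=|S|$, the lemma follows. \done

\subsection{Valid inequalities remain valid}

Put $\alpha=1-H_2(1/5)=0.278\ldots$ and
\[
\varphi(q)=\bigl(H_2(q)-H_2(1/5)\bigr)/\alpha .
\]
Define simple functions $\psi_-$ and $\psi_+$ by the table
\[
\begin{array}{c|cccc}
q&0&1/5&1/3&1/2\\ \hline
\psi_-&-3&0&0&1\\
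\psi_+&0&0&1&1
\end{array}
\]
Then $\psi_-\le\varphi\le\psi_+$, with equalities at $1/5$, $1/2$ and $4/5$.
The lower bound holds at the four nodes, and hence everywhere by concavity.
For the upper bound, $\varphi$ is increasing and concave on $[0,\frac12]$,
and $\varphi'(1/5)=2/\alpha<15/2$, the slope of $\psi_+$ on
$[\frac15,\frac13]$.

Let $\psi_S=\psi_+$ if $\lambda_S\ge0$, and $\psi_S=\psi_-$ otherwise. Define
\[
\Lambda'=\sum_S\lambda_S\widehat A_S(\psi_S)+C_1G\sum_S|\lambda_S|,
\]
where the integer $C_1$ will depend only on $N$.

Write $\mathbf{y}^S$ and $\mathbf{w}$ for the full sequences $(y_t^S)_{t<n}$
and $(w_t)_{t<n}$. By the chain rule,
\[
H(\mathbf{y}^S,\mathbf{w})=nA_S(H_2)+\sum_tH(w_t\mid y^S_{\le t},w_{<t}).
\]
Since $H_2(q)\ge1-2|q-1/2|$, inequality \eqref{coins} shows that both the
last sum and $H(\mathbf{w})$ lie between $3n-2nG$ and $3n$. Hence
\[
\bigl|A_S(H_2)-\tfrac1nH(\mathbf{y}^S\mid\mathbf{w})\bigr|\le2G.
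\]
Balance implies $\sum_S\lambda_S|S|=0$, so
\begin{equation}\label{entropy}
\sum_S\lambda_SA_S(\varphi)=\frac1{\alpha n}
\sum_S\lambda_SH(\mathbf{y}^S\mid\mathbf{w})+O(G)\sum_S|\lambda_S|.
\end{equation}

Suppose that $\Lambda\ge0$ is valid. Applying it conditionally on each value
of $\mathbf{w}$ shows that the first sum on the right is nonnegative. Also
$\lambda_SA_S(\psi_S)\ge\lambda_SA_S(\varphi)$ for every $S$. By Lemma
\ref{l:measure}, we can compute a $C_1$ that absorbs all the error terms.
Then $\Lambda'\ge0$ for every random word, and hence on $\B$.

\subsection{Invalid inequalities remain invalid}

Suppose that $\Lambda(W)<0$. Choose $\rho>0$ so small that $\rho$ times the
logarithm of the size of the range of each $W_i$ is less than $\alpha$. Take
$\lfloor\rho n\rfloor$ independent copies of $W$, and let $V_i$ list their
$i$-th components. Let $C=(C_{t,i})$ be a family of independent uniformly
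random Boolean functions, and put
\[
y_t^i=C_{t,i}(V_i)\oplus\zeta_{t,i},
\]
where the $\zeta_{t,i}$ are independent bits equal to $1$ with probability
$1/5$. Let the coins $w_t$ be fair and independent of everything else.

Each value of $C$ defines a random word with $G=0$, for which
$\Lambda'=\sum_S\lambda_SA_S(\psi_S)$. We show that the average of
$\Lambda'$ over $C$ is negative when $n$ is large.

We first show that almost all $q_{S,i,t}$ are close to $\{1/5,1/2,4/5\}$.
Fix $S$ and $i\in S$. Let $p(v)$ be the conditional probability that
$V_i=v$, given $C$ and the digits of $\mathbf{y}^S$ read so far. Just before
$y_t^i$ is read, $p$ is independent of $C_{t,i}$, and
\[
q:=q_{S,i,t}=\tfrac15+\tfrac35\bar C,\qquad
\bar C=\sum_vp(v)C_{t,i}(v).
\]
Put $p_t^*=\max_vp(v)$ at this moment. Then
\begin{equation}\label{near}
\mathrm{dist}\bigl(q,\{\tfrac15,\tfrac45\}\bigr)\le1-p_t^*,\qquad
\E\bigl[(q-\tfrac12)^2\mid p\bigr]\le p_t^*.
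\end{equation}

As the digits are read, $\sum_vp(v)^2$ is a submartingale with values in
$[0,1]$. By Bayes' formula, its conditional expected increase on reading
$y_t^i$ is
\[
\sum_vp(v)^2\,\frac{\frac9{25}(C_{t,i}(v)-\bar C)^2}{q(1-q)}
\ge\sum_vp(v)^2(C_{t,i}(v)-\bar C)^2.
\]
Given $p$, the variance of $C_{t,i}(v)-\bar C$ is at least $(1-p(v))^2/4$.
Consequently
\[
\sum_{t<n}\E\bigl[(p_t^*)^2(1-p_t^*)^2\bigr]\le4.
\]

Thus, for a uniformly random $t<n$, the distance of $p_t^*$ from $\{0,1\}$
tends to zero in probability. By \eqref{near}, so does the distance of $q$
from $\{1/5,1/2,4/5\}$. The continuous functions $\psi_\pm-\varphi$ vanish
on this set. Hence
\begin{equation}\label{touch}
\E_C|A_S(\psi_S)-A_S(\varphi)|\to0.
\end{equation}

It remains to compute the entropies. The word $\mathbf{y}^{\{i\}}$ is the
output of a binary symmetric channel of capacity $\alpha$, whose input is a
random codeword for $V_i$ at a rate below $\alpha$. By the random coding
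theorem the decoding error tends to zero, so Fano's inequality gives
$H(V_i\mid\mathbf{y}^{\{i\}},C)=o(n)$ \cite{CT}. Therefore
\[
H(\mathbf{y}^S\mid C)=\rho nH(W_S)+n|S|H_2(1/5)+o(n).
\]
Combining this with \eqref{entropy}, \eqref{touch} and balance, we obtain
\[
\E_C\Lambda'\to\rho\Lambda(W)/\alpha<0.
\]
Some $n$ and some $C$ therefore give a point of $\B$ at which $\Lambda'<0$.
\done

\end{document}
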